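# How Often Must a Policy Switch in a Weighted Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

For a weighted sum of the discounted and the long-run average reward, Krass, Filar and Sinha construct an ε-optimal policy from about $(1-\alpha)^{-1}\log(1/\epsilon)$ successive decision rules, where α is the discount factor. We remove the dependence on α and determine the correct power of ε. For finite models with rewards in $[0,1]$ and a fixed number of states, $\epsilon^{-1/2}$ switches of decision rule suffice, up to logarithmic factors. Six-state examples show that no bound uniform in α can have a smaller order than $\epsilon^{-1/2}$. For an arbitrary number $N$ of states, we compute an ε-optimal policy with $O(N/\epsilon)$ switches in time polynomial in $1/\epsilon$ and the binary length of the data. Both upper bounds extend to convex combinations of $d$ normalized discounted rewards and an average reward, at a cost nearly linear in $d$.

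---

Discounted and average reward Markov decision processes (MDPs) can each be solved by one decision rule, used forever. Krass, Filar and Sinha (1992) showed that this fails for a convex combination of the two criteria. Their main result (Theorem 3 of their paper) is an algorithm for an ε-optimal policy that has a nonstationary head and an average-optimal tail. The head is computed one period at a time until the remaining discounted reward is negligible. Both its length and the work can therefore be exponential in the number of digits of α.

**Example 1.** A firm discounts at 5% per year and reviews its decisions hourly, so that $1-\alpha\approx 6\cdot10^{-6}$. Suppose the two criteria have equal weights, the normalized discounted value is near 1, and $\epsilon=0.01$. The head then has nearly 700,000 rules. With a review every minute it has sixty times as many, although the firm's preferences have not changed.

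We ask how often the rule really has to change. Section 1 defines the model, records that its value is convex in time, and gives a six-state example that needs order $\epsilon^{-1/2}$ switches. Section 2 contains the main result, Theorem 1: for rewards in $[0,1]$ and any fixed number of states, this order suffices up to logarithms, whatever the discount factor, the action sets and the transition probabilities. In Section 3 the number of states is part of the input. Theorem 2 gives a deterministic algorithm, polynomial in the input length and $1/\epsilon$, which uses $O(N/\epsilon)$ switches. For fixed $N$, a randomized variant attains the bound of Theorem 1. No recurrence assumption is made anywhere.

Feinberg and Shwartz (1994) proved that finite models with several discounted criteria have optimal policies that are eventually stationary; see also their survey (2002) and Chatterjee, Forejt and Wojtczak (2013). The closest recent work is Bahmani et al. (2026), who solve that problem exactly in polynomial time provided $(\alpha/\alpha'-1)^{-1}$ is polynomially bounded for consecutive discount factors $\alpha>\alpha'$. Their algorithm also builds the head period by period. Our guarantee is additive rather than exact, but it needs no spacing condition and allows an average reward term. We know of no earlier bound on the number of switches for the weighted criterion that is uniform in α.

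Three of our tools are borrowed. Replacing a fixed duration by a memoryless one is the implicit scheme of Crandall and Liggett (1971) and the randomization of Carr (1998). Averaging shifted solutions to obtain a supersolution is a device of Krylov (2000). Lemma 4 adapts the random restriction and collision argument for the coin problem, due to Brody and Verbin (2010) and Steinberger (2013); Cohen, Ganor and Raz (2014) treat dependent coins.

## 1. DEFINITIONS AND PRELIMINARIES

The state space $E$ has $N$ elements. State $i$ has a finite action set $A(i)$ and transition probabilities $p_{iaj}$, and we write $P_aW(i)=\sum_jp_{iaj}W(j)$. The state and action at time $t=0,1,\ldots$ are $X_t$ and $Y_t$. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and logarithms are natural. Constants in $O(\cdot)$ are absolute, and those in $O_N(\cdot)$ depend only on $N$.

**Weighted Reward Criterion.** Take $d\ge1$, reward functions $r^0,\ldots,r^d$ with values in $[0,1]$, discount factors $\alpha_1,\ldots,\alpha_d\in[0,1)$, and nonnegative weights $\lambda_0,\ldots,\lambda_d$ with sum 1. For a policy $f$ let

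$$\omega_i(f)=\sum_{\nu=1}^d\lambda_\nu(1-\alpha_\nu)\sum_{t\ge0}\alpha_\nu^t\,\mathbb E_i^f r^\nu(X_t,Y_t)+\lambda_0\phi_i(f),\tag{1}$$

where $\phi_i(f)=\liminf_n n^{-1}\sum_{t<n}\mathbb E^f_i r^0(X_t,Y_t)$. The process $\Gamma(\alpha,\lambda)$ of Krass, Filar and Sinha is the case $d=1$, $r^0=r^1$, $\lambda_1=\lambda$. Other reward ranges only rescale ε.

A policy $f$ is *ε-optimal* if $\omega_i(f)\ge\sup_{f'}\omega_i(f')-\epsilon$ for every $i$. By Derman and Strauch (1966), the supremum may be taken over Markov policies. A Markov policy $(f_0,f_1,\ldots)$ *switches* at $t$ if $f_t\ne f_{t-1}$. A *plan* is a finite sequence of nonrandomized Markov decision rules, and $\pi^m$ is the plan that repeats the rule π for $m$ periods.

Let $v$ be the optimal gain for $r^0$ and let $f_A$ be a deterministic stationary policy attaining it. Every policy we construct is a plan followed by $f_A$, and so is ultimately deterministic. We use two known facts. First, $v=\max_aP_av$ (Puterman 1994, Chapter 9). Second, $\phi_i(f)\le\mathbb E_i^fv(X_n)$ for every Markov $f$ and every $n$ (Krass, Filar and Sinha 1992, Lemma 1).

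Put

$$\rho_t=\sum_{\nu\ge1}\lambda_\nu(1-\alpha_\nu)\alpha_\nu^tr^\nu,\qquad w_t=\sum_{\nu\ge1}\lambda_\nu\alpha_\nu^t,\qquad \kappa_t=w_t-w_{t+1}.$$

Each $\rho_t(i,a)$ is convex in $t$. Also $0\le\rho_t\le\kappa_t$ and $0\le\rho_s-\rho_t\le\kappa_s-\kappa_t$ for $s\le t$, and $\kappa_t\le1/t$ for $t\ge1$. For a reward function ρ let $T_\rho W(i)=\max_a[\rho(i,a)+P_aW(i)]$.

**Lemma 1.** *There are vectors $V_s\in[0,1]^E$, $s\ge0$, such that:*

i. *$V_s=T_{\rho_s}V_{s+1}$ and $\lambda_0v\le V_s\le\lambda_0v+w_s$.*

ii. *The differences $g_s=V_s-V_{s+1}$ are nonincreasing in $s$, and $0\le g_s\le\kappa_s$.*

iii. *$\omega_i(f)\le V_0(i)$ for all $f$ and $i$.*

**Proof.** The vector $V_s^n=T_{\rho_s}\cdots T_{\rho_{s+n-1}}(\lambda_0v)$ is nondecreasing in $n$ and lies between $\lambda_0v$ and $\lambda_0v+w_s$. Its limit $V_s$ satisfies part i. Each $V^n_s(i)$ is a maximum, over plans, of convex functions of $s$, and $0\le V_s^n-V_{s+1}^n\le\sum_t(\kappa_{s+t}-\kappa_{s+t+1})\le\kappa_s$. This gives part ii. The second fact above gives $\omega_i(f)\le V_0^n(i)+w_n$, and hence part iii. ∎

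Let $\Delta_s(i,a)=V_s(i)-\rho_s(i,a)-P_aV_{s+1}(i)\ge0$. The *regret* of a plan $f$ of length $n$, started at time $s$, is

$$L_s(f)(i)=\mathbb E_i^f\sum_{t<n}\Delta_{s+t}(X_t,Y_t)=V_s(i)-\mathbb E^f_i\Big[\sum_{t<n}\rho_{s+t}(X_t,Y_t)+V_{s+n}(X_n)\Big].\tag{2}$$

Truncating a plan does not increase its regret. The norm of the regret is subadditive when plans are run one after another. By Lemma 1, a plan $f$ of length $n$ followed by $f_A$ is ε-optimal whenever

$$\|L_0(f)\|+w_n\le\epsilon.\tag{3}$$

The last expectation in (2) is convex in $s$, and $V_{s-u}+V_{s+u}-2V_s\le u(g_{s-u}-g_{s+u})$. Therefore

$$L_{s-u}(f)+L_{s+u}(f)\le2L_s(f)+u(g_{s-u}-g_{s+u}),\qquad0\le u\le s.\tag{4}$$

So a good plan remains good when it is started a little early or late. The next example shows that many switches may nevertheless be needed.

**Example 2.** Let $H\ge2$ be an integer, $\beta=1/H$ and $\alpha=1-\beta$. There are six states. For convenience the rewards lie in $[-1,1]$, and those not mentioned are zero.

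- In state *start*, action $j\in\{0,1\}$ leads to $c_j$ with probability β. Otherwise the process stays.
- From $c_1$ the process moves to $c_0$ with probability α, and otherwise to *failure*.
- In $c_0$ one may wait or invest. Waiting leads to $c_1$ with probability α, and otherwise to *failure*. Investing leads to *building*.
- In *building* the reward is $-1$. The process moves to *success* with probability β, and otherwise stays.
- *Success* and *failure* are absorbing, with rewards $1/2$ and $0$.

In $\Gamma(\alpha,\lambda)$ an investment at time τ is worth $A-B\alpha^\tau$, where

$$A=\frac{1-\lambda}2,\qquad B=\lambda\,\frac{\alpha(2-\alpha)}{2(1+\alpha)}\in[\lambda/4,\lambda/3].$$

Let $x=\alpha^H\in[1/4,1/e]$ and choose λ so that $A=2Bx$. Then $\lambda>1/2$ and $B\ge1/8$.

Fix a Markov policy $f$, possibly randomized. Let $\tau(t)\in[t+1,\infty]$ be its investment time if the process leaves *start* in period $t$ and failures are suppressed. Leaving in period $t$ and surviving until τ has probability $\beta\alpha^{\tau-1}$. Hence

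$$\omega_{\rm start}(f)=\frac{\beta B}{\alpha}\sum_{t\ge0}\mathbb E\big[x^2-(\alpha^{\tau(t)}-x)^2\big].$$

Action $j$ in period $t$ forces $\tau(t)\equiv t+1+j\pmod 2$, unless $\tau(t)=\infty$. A policy that chooses the parity correctly achieves $\tau(t)=\max(H,t+1)$ for all $t$, which maximizes every term.

Suppose that $f$ has at most $(H-1)/2$ switches. Then $f_t=f_{t+1}$ for at least $H/4$ values $t\le H-2$. For each of them, parity gives $\Pr(\tau(t)\ne H)+\Pr(\tau(t+1)\ne H)\ge1$. Thus $\sum_{t<H}\Pr(\tau(t)\ne H)\ge H/8$. Since $|\alpha^\tau-x|\ge\beta/4$ for $\tau\ne H$, the policy loses at least

$$\frac\beta8\cdot\frac{\beta^2}{16}\cdot\frac H8=2^{-10}H^{-2}.$$

Rescaling the rewards to $[0,1]$ halves this loss.

## 2. THE CASE OF A FIXED NUMBER OF STATES

**Theorem 1.** *Let $0<\epsilon\le1/2$.*

i. *Every process (1) with $N$ states has an ε-optimal policy, consisting of a plan followed by $f_A$, whose number of switches is*
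$$O_N\big(d\,\epsilon^{-1/2}\log^{N+1}(d/\epsilon)\big).$$

ii. *There is an absolute $c>0$ such that, for every sufficiently small ε, some process $\Gamma(\alpha,\lambda)$ with six states, at most two actions per state and rewards in $[0,1]$ has no ε-optimal Markov policy, randomized or not, with fewer than $c\,\epsilon^{-1/2}$ switches.*

The proof needs four lemmas. The first finds a single rule for a stretch of time on which $V$ is nearly affine. For an integer $m\ge1$, let $J_{m,\rho}W$ be the unique solution $U$ of

$$U=T_\rho\big((1-1/m)U+W/m\big).\tag{5}$$

This is an ordinary discounted MDP: one collects ρ for a geometric number of periods with mean $m$, and then receives $W$. A vector satisfying (5) with $\le$ lies below $U$, and one satisfying it with $\ge$ lies above $U$. Replacing $(\rho,W)$ by $(\rho',W')$ changes $U$ by at most $m\|\rho-\rho'\|+\|W-W'\|$.

Define

$$\delta(b,m)=\sum_{t=b}^{b+5m-1}\big(\|g_t-g_{b+5m}\|+\kappa_t-\kappa_{b+5m}\big).$$

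Then

$$\delta(b,m)\le10(w_b-w_{b+m}),\qquad\sum_{n\ge0}\delta(b+nm,m)\le50Nm\kappa_b.\tag{6}$$

The first bound holds because each summand is at most $2\kappa_t$. For the second, $G_t=\kappa_t+\sum_ig_t(i)\le2N\kappa_t$ is nonincreasing, and $\delta(b,m)\le5m(G_b-G_{b+5m})$.

**Lemma 2.** *Let $b\ge0$, $m\ge1$, $s=b+3m$, $b'=b+5m$ and $\delta=\delta(b,m)$. Given ρ and $W$, put $\xi=m\|\rho-\rho_{b'}\|+\|W-V_{s+m}\|$ and $U=J_{m,\rho}W$. Let π attain the maximum in (5). Then*

$$\|U-V_s\|\le\xi+3\delta\qquad\text{and}\qquad\|L_b(\pi^m)\|=O(\xi+\delta).$$

**Proof.** The affine function $\bar V_t=V_{b'}+(b'-t)g_{b'}$ satisfies $\bar V_t\le V_t\le\bar V_t+\delta$ on $[b,b']$.

For the first claim we may assume $\xi=0$. Convexity gives $V_{s+1}\le(1-1/m)V_s+V_{s+m}/m$, and $\rho_s\le\rho+\delta/m$. Comparison in (5) yields $V_s\le U+\delta$.

Next let $Z$ and $Z'$ be the averages of $V_t$ and of $V_{t+1}$ over $|t-s|\le m$. Since $T_\rho$ is convex and $\rho\le\rho_t$, we have $Z\ge T_\rho Z'$. Moreover $Z'=(1-1/m)Z+W'/m$, where

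$$W'=Z-\frac m{2m+1}(V_{s-m}-V_{s+m+1})\ge\bar V_{s+m}-\frac\delta2\ge W-\frac{3\delta}2.$$

Thus $U\le J_{m,\rho}W'+3\delta/2\le Z+3\delta/2\le V_s+5\delta/2$.

For the second claim put $h=(U-W)/m$ and $U_t=U-(t-s)h$. The affine functions $U_t$ and $\bar V_t$ differ by $O(\xi+\delta)$ at $s$ and at $s+m$. Hence $\|U_t-V_t\|=O(\xi+\delta)$ on $[b,b']$.

Let $P$ be the transition matrix of π and $x_t=P^th-h$. By (5), the reward vector of π under ρ is $U-PU+Ph$. Substitution in (2) gives, for $n\le m$ and $b\le u\le b'-n$,

$$L_u(\pi^n)=(u+n-s)x_n-\sum_{t=1}^nx_t+O(\xi+\delta).\tag{7}$$

The left side is nonnegative. Taking $u+n-s=2m$ and then $-2m$, we get

$$2m\|x_n\|\le m\max_{t\le m}\|x_t\|+O(\xi+\delta)\qquad(n\le m).$$

So $m\max_{t\le m}\|x_t\|=O(\xi+\delta)$. Now use (7) with $u=b$ and $n=m$. ∎

We next identify the time scales that matter. For $j\ge0$ let

$$z_j=\sum_{\nu\ge1}\lambda_\nu\min\Big\{2^j(1-\alpha_\nu),\frac1{2^j(1-\alpha_\nu)}\Big\}.$$

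Given $0<\theta\le1/2$, call $j$ *active* if $\theta\le2^j(1-\alpha_\nu)\le1/\theta$ for some ν. Given integers $b_j\in[2^j,2^{j+1})$, a *gap* is a maximal union of consecutive intervals $[b_j,b_{j+1})$ with $j$ inactive. The last gap is infinite.

**Lemma 3.** *There are $O(d\log(1/\theta))$ active indices, and*

$$2^j\kappa_{2^j}\le z_j\le1,\qquad z_j\le2z_{j+1},\qquad\sum_jz_j\le4,\qquad\sum_j\sqrt{z_j}\le7\sqrt d.$$

*The total decrease of $w$ over all gaps is at most $12\theta$.*

**Proof.** Each ν makes at most $1+2\log_2(1/\theta)$ indices active. The first inequality follows from $xe^{-x}\le\min(x,1/x)$. The others follow from the definition, summation of geometric series, and $\sum_{\nu\ge1}\sqrt{\lambda_\nu}\le\sqrt d$. In the same way the inactive $z_j$ sum to at most $4\theta$. Finally, $w_{b_j}-w_{b_{j+1}}\le3\cdot2^j\kappa_{2^j}\le3z_j$. ∎

On an active scale we shall switch at random times. Independent geometric durations make stationary rules optimal between switches, but such a clock drifts too far from real time. A slight bias keeps it close. The next lemma is what controls the accumulated effect of that bias.

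**Lemma 4.** *Let $Q_0,\ldots,Q_K$ be adapted to a filtration $(\mathcal F_k)$. Suppose that each $Q_k$ takes at most $N$ values, all in $[0,1]$, and that $Q_K=0$. Put $\mu_k=\mathbb E[Q_{k+1}-Q_k\mid\mathcal F_k]$. For $\ell\ge2$ and $\Lambda=2(9\ell)^{N-1}$,*

$$\sum_{k<K}\mathbb E|Q_{k+1}-Q_k|\le\Lambda\Big(\sum_{k<K}\mathbb E|\mu_k|+K^3e^{-\ell/2}\Big).$$

**Proof.** Let $X_0,\ldots,X_T$, with $T\le K$, be any nonhomogeneous Markov chain having at most $n$ values at each time. Let $M_t=\mathbb E[\varphi(X_T)\mid X_t]$, where $|\varphi|\le1$. We first show that

$$\sum_{t<T}\mathbb E|M_{t+1}-M_t|\le a_n\big(\mathbb E|M_T|+K^2e^{-\ell/2}\big),\qquad a_n=2(9\ell)^{n-1}-2.\tag{8}$$

The case $n=1$ is trivial. For $n\ge2$, condition on $X_0$ and label the values by $1,\ldots,n$.

Write $X_{t+1}=F_t(X_t)$ with independent random maps $F_t$. Here $F_t(i)$ is the quantile of row $i$ of the transition matrix at a uniform random level common to all rows. Any two realizations of $F_t$ are pointwise comparable, so at most one is a bijection. Let $\zeta_t$ be the indicator that $F_t$ is not a bijection, and let $p_t=\mathbb E\zeta_t$.

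Reveal each map independently with probability $1/2$. Let $\mathcal R$ be the revealed information and $M_t'=\mathbb E[\varphi(X_T)\mid X_t,\mathcal R]$. At a revealed step, $M'_{t+1}=M'_t$. Given $X_t$, $X_{t+1}$ and that step $t$ is unrevealed, the mean of $M'_{t+1}-M'_t$ is $M_{t+1}-M_t$. Therefore

$$\mathbb E|M_{t+1}-M_t|\le2\,\mathbb E|M'_{t+1}-M'_t|.$$

Call a revealed step with $\zeta_t=1$ a *collision*. Cut time at $0$, at $T$, and just after each collision. For consecutive cuts $b<b'$ put $Z=M'_{b'}-M'_b$. At an unrevealed step $t\in[b,b')$, given $\mathcal R$ and the earlier maps, the increment of $M'$ has mean zero and is constant on $\{\zeta_t=0\}$. Hence, with expectations conditional on $\mathcal R$,

$$\begin{aligned}\mathbb E|M'_{t+1}-M'_t|&\le2\,\mathbb E\big[\zeta_t|M'_{t+1}-M'_t|\big]\\&\le2\,\mathbb E\big[\zeta_t|M'_{t+1}-M'_b|+p_t|M'_t-M'_b|\big]\le2\,\mathbb E\big[(\zeta_t+p_t)|Z|\big].\end{aligned}$$

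From a given starting step, a run without collisions reaches $\sum p_t>\ell$ with probability at most $e^{-\ell/2}$. It reaches $\sum\zeta_t>\ell$ with probability at most $2^{-\ell}$. So, outside an event of probability at most $2Ke^{-\ell/2}$, every such run has $\sum(\zeta_t+p_t)\le2\ell$. Since $|Z|\le2$, the left side of (8) is at most

$$8\ell\,\mathbb E\sum|Z|+32K^2e^{-\ell/2},$$

where the sum is over pairs of consecutive cuts.

Given $\mathcal R$, the chain observed at the cuts before $T$ has at most $n-1$ values at each time. Apply the induction hypothesis to it, and bound the last segment by the triangle inequality. This gives

$$\mathbb E\sum|Z|\le a_{n-1}\big(\mathbb E|M_T|+K^2e^{-\ell/2}\big)+2\,\mathbb E|M_T|.$$

Since $32\le16\ell$ and $8\ell(a_{n-1}+2)\le a_n$, (8) follows.

Now put $\bar\mu_k=\mathbb E[\mu_k\mid Q_k]$. It suffices to prove the lemma with $\bar\mu_k$ in place of $\mu_k$. Both sides then depend only on the laws of the pairs $(Q_k,Q_{k+1})$, so we may assume that $Q$ is a Markov chain. In that case $Q_k=-\sum_{k\le T<K}\mathbb E[\bar\mu_T\mid Q_k]$. The term with index $T$ is a martingale in $k$ up to time $T$, and then drops to zero. By (8), its expected variation is at most $(a_N+1)(\mathbb E|\bar\mu_T|+K^2e^{-\ell/2})$. Sum over $T$. ∎

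**Lemma 5.** *For each $N$ there is a constant $C_N$ with the following property. Let $K\ge2$ be an integer and $\ell=16\log(dK)$, and suppose that $K\ge C_N\ell^N$. For every $j$ there are $b_j\in[2^j,2^{j+1})$ and a plan $f$, of length at least $3\cdot2^j$ and with at most $3K$ switches, such that*

$$\|L_{b_j}(f)\|=O_N\Big(\frac{z_j\ell^{2N}}{K^2}+\frac1{dK^4}\Big).$$

**Proof.** Write $H=2^j$. If $H\le K$, use the maximizing rules of Lemma 1, which have zero regret. Otherwise let $m=\lceil4H/K\rceil$ and $\eta=1/(8\Lambda)$, with Λ as in Lemma 4.

*The clock.* Let $S$ be geometric on $\{1,2,\ldots\}$ with mean $m$, and let $\bar p=\Pr(S>m)\ge1/4$. Put $\tau_0=0$ and $\tau_{k+1}=\tau_k+S_k$ for $k<K$. Let $\sigma_k=1$ if $\tau_k\ge km$, and $\sigma_k=-1$ otherwise. Given the past, $S_k$ has density

$$1-\sigma_k\eta\,(\mathbf 1_{S>m}-\bar p)\in[1-\eta,1+\eta]\tag{9}$$

with respect to the law of $S$. Its mean is $m(1-\sigma_k\eta\bar p)$. The clock is independent of the randomness in the state transitions. *Stage* $k$ is the interval $[\tau_k,\tau_{k+1})$.

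Put $x_k=\tau_k/m-k$. The increments of $x$ have uniformly exponential tails. So for $y=c\eta$, with $c>0$ a small absolute constant, the conditional mean of $e^{y\sigma_k(x_{k+1}-x_k)}$ is at most $1-y\eta\bar p+O(y^2)\le1$. Also

$$e^{y|x_{k+1}|}\le e^{y|x_k|}e^{y\sigma_k(x_{k+1}-x_k)}+e^{y|x_{k+1}-x_k|}.$$

It follows that $\mathbb Ee^{y|x_k|}=O(K)$. Let $R=\lceil m\ell/y\rceil\ge m$, and let $\mathcal G$ be the event that $|\tau_k-km|\le R$ for all $k\le K$. Then

$$\Pr(\mathcal G^c)=O(K^2e^{-\ell}),\qquad R/H=O_N(\ell^N/K).$$

For large $C_N$ we therefore have $\Pr(\mathcal G)\ge1/2$ and $14R\le H$.

*The starting time.* Consider

$$\gamma=7R\sum_i\big(g_{b-7R}(i)-g_{b+7R}(i)\big).$$

By telescoping, its average over $b\in[H,2H)$ is at most $98NR^2\kappa_{H/2}/H$. Choose $b=b_j$ with γ no larger than this average. Lemma 3 gives

$$\gamma=O_N(z_j\ell^{2N}/K^2).\tag{10}$$

*An auxiliary problem.* In each period of stage $k$, charge the cost

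$$c_k=\frac1R\sum_{0\le u<5R}\Delta_{b+km+u}.$$

On $\mathcal G$, every $t$ in stage $k$ has $|t-km|\le2R$, and so

$$\frac1R\sum_{2R\le u<3R}\Delta_{b+t+u}\le c_k\le\frac1R\sum_{-2R\le u<7R}\Delta_{b+t+u}.\tag{11}$$

For $s\ge H$ we have $\Delta_s(i,a)\le V_s(i)-P_aV_s(i)+1/m$. This bound telescopes along a trajectory. Thus, given the clock, the expected cost of stage $k$ under any rules is at most

$$5(1+S_k/m).\tag{12}$$

Let $q_k$ be the least expected cost from stage $k$ onward when the durations are independent copies of $S$. That is, $q_K=0$ and

$$q_k(i)=\min_a\big[c_k(i,a)+P_a\big((1-1/m)q_k+q_{k+1}/m\big)(i)\big].$$

Let $\pi_k$ attain the minimum. By (12), $0\le q_k\le10K$.

Fix an initial state $i$. We run two controls with the biased clock. The first ignores the clock and uses at time $t$ a maximizing rule for $V_{b+t}$. The second uses $\pi_k$ throughout stage $k$. For either control let $\Psi_k$ be the cost of stage $k$, and put

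$$Q_k=q_k(X_{\tau_k}),\qquad Z_k=\Psi_k+Q_{k+1}-Q_k,$$

$$\Psi=\sum_k\mathbb E\Psi_k,\qquad D=\sum_k\mathbb E|Q_{k+1}-Q_k|.$$

Write $\mathbb E_k$ for expectation given the history up to $\tau_k$. Write $\mathbb E_k^0$ for the same expectation with $S_k$ distributed as $S$. Then $\mathbb E^0_kZ_k\ge0$ for the first control and $\mathbb E_k^0Z_k=0$ for the second. By (9),

$$|\mathbb E_kZ_k-\mathbb E_k^0Z_k|\le2\eta\,\mathbb E_k\big[\Psi_k+|Q_{k+1}-Q_k|\big].\tag{13}$$

Let $\mu_k=\mathbb E_k[Q_{k+1}-Q_k]$ and $\chi=10/(dK^4)$. Lemma 4, applied to $Q/(10K)$, and telescoping give

$$2\eta D\le\frac14\Big(\sum_k\mathbb E|\mu_k|+\chi\Big),\qquad\sum_k\mathbb E\mu_k=-q_0(i).\tag{14}$$

*The first control.* Each initial segment of this control has $L_b=0$. By (4), it has $\|L_{b+u}\|\le\gamma$ for $|u|\le7R$. So (11) bounds the contribution of $\mathcal G$ to Ψ by $9\gamma$. By (12) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(K\Pr(\mathcal G^c)^{1/2})=O(\chi)$. Thus $\Psi=O(\gamma+\chi)$.

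Let $B=\sum_k\mathbb E\mu_k^-$. By (14), $q_0(i)\le B$ and $\sum_k\mathbb E|\mu_k|\le2B$. Now (13) and (14) give

$$B\le2\Psi+2\eta D\le2\Psi+B/2+\chi/4.$$

Hence $q_0(i)=O(\gamma+\chi)$.

*The second control.* Here (13) gives

$$\mu_k\le-(1-2\eta)\,\mathbb E_k\Psi_k+2\eta\,\mathbb E_k|Q_{k+1}-Q_k|.\tag{15}$$

Therefore $\sum_k\mathbb E|\mu_k|=q_0(i)+2\sum_k\mathbb E\mu_k^+\le q_0(i)+4\eta D$. With (14), this yields $2\eta D\le(q_0(i)+\chi)/2$. Summing (15), we obtain

$$\Psi\le3q_0(i)+\chi=O(\gamma+\chi).\tag{16}$$

*Fixing the clock.* Sum (16) over the $N$ initial states. Since $\Pr(\mathcal G)\ge1/2$, some realization of the clock in $\mathcal G$ has expected cost $O(N(\gamma+\chi))$ from every initial state. For this realization let $f=\pi_0^{S_0}\cdots\pi_{K-1}^{S_{K-1}}$. Its length is at least $Km-R\ge3H$.

By (4), centered at $b+u$, we have $L_b(f)\le2L_{b+u}(f)+\gamma$ for $2R\le u<3R$. Average over these $u$ and use the left inequality of (11). The result is $\|L_b(f)\|=O(N(\gamma+\chi))$, and (10) completes the proof. ∎

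**Proof of Theorem 1.** Let θ be a small absolute multiple of ε. Let $K=\lceil C\epsilon^{-1/2}\log^N(d/\epsilon)\rceil$, with $C$ depending only on $N$. As $C\to\infty$, the ratio $\ell^N/(K\sqrt\epsilon)$ tends to zero uniformly in $d$ and ε. In particular, Lemma 5 applies for large $C$. It supplies times $b_j$, with $b_0=1$.

At time 0 use a maximizing rule for $V_0$. On each active interval $[b_j,b_{j+1})$ use the plan of Lemma 5, truncated as needed. On each finite gap use the single rule given by Lemma 2 with $\xi=0$. On the last gap use $f_A$.

By (6) and Lemma 3, the gaps contribute $O(\theta)$ to the left side of (3). The active intervals contribute

$$O_N\big(\ell^{2N}/K^2+\log(1/\theta)/K^4\big).$$

Our choices make each contribution at most $\epsilon/2$. The number of switches is $O(Kd\log(1/\epsilon))$, which proves part i.

For part ii, use Example 2 with the largest integer $H$ such that $2^{-11}H^{-2}>\epsilon$. ∎

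**Remark 1.** The constant in part i must depend on $N$. In Example 2 take $\lambda=1/2$ and let the success reward be $r$. An investment at time τ is then worth $\frac12[r-\alpha^{\tau+1}(1-r\alpha)/(1+\alpha)]$. For each $t<H$, choose $r\in(0,1/2)$ so that the values at $\tau=t$ and $\tau=t+1$ sum to zero. Both have modulus at least $1/(64H)$.

For each $t$, build a separate component in which a deterministic path of $t+1$ zero-reward states leads to an immediate choice between this investment and failure. Two initial states reach that choice at times $t$ and $t+1$. If ε is a small multiple of $1/H$, an ε-optimal Markov policy must therefore switch at each of the times $1,\ldots,H$. So order $1/\epsilon$ switches can be necessary when $N$ is unrestricted.

## 3. COMPUTATION FOR AN ARBITRARY NUMBER OF STATES

We now assume that all data are rational and written in binary. Linear programming solves discounted and multichain average reward MDPs in polynomial time (see Puterman 1994, Sections 6.9 and 9.3, for the programs). In particular it finds $v$, $f_A$ and the solution of (5).

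For $0<\theta\le1/2$ we define a partition $\Pi(\theta)$ of the time before the last gap, taking $b_j=2^j$. The interval $[0,1)$ and each finite gap are blocks. An active interval $[2^j,2^{j+1})$ is divided into $\min(2^j,n_j)$ equal blocks, where $n_j$ is the least power of two with

$$n_j\ge\max\{8,\;N\sqrt{dz_j}/\theta\}.$$

A block that is not a gap is a *unit block* if it has length one, and is *regular* otherwise.

**Lemma 6.** *The partition $\Pi(\theta)$ has $O(dN/\theta)$ blocks. Across a gap or a regular block, $w$ decreases by $O(\theta)$. Summed over the regular blocks $[b,b+m)$, both $\delta(b,m)$ and $\delta(b-3m,m)$ total $O(\theta)$.*

**Proof.** The count and the statement about gaps follow from Lemma 3. A regular block of scale $j$ has $m=2^j/n_j$ and $b-3m\ge2^{j-1}$. Across it, $w$ decreases by at most $z_j/n_j\le\theta$. By (6), scale $j$ contributes to either sum at most

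$$50Nm\kappa_{2^{j-1}}\le200Nz_j/n_j\le200\,\theta\sqrt{z_j/d}.$$

Sum over $j$ using Lemma 3. ∎

**Theorem 2.** (The Algorithm) *Let $0<\epsilon\le1/2$. For every process (1) with rational data, the following algorithm returns an ε-optimal ultimately deterministic policy with $O(dN/\epsilon)$ switches, as a list of rules and switching times. It solves one average reward MDP and $O((dN/\epsilon)^2)$ discounted MDPs, all on the original states and actions. Its running time is polynomial in the input length and $1/\epsilon$.*

**Step 0.** *Compute $v$ and $f_A$. Put $\theta=c\epsilon$, with $c>0$ a small absolute constant, and $\xi=\theta^2/(dN)$. Let $M$ be the number of blocks of $\Pi(\xi)$. For a block of length $m$, evaluate the rewards below to within $\xi/(Mm)$. Round each vector computed in Step 1 to within $\xi/M$.*

**Step 1.** *Set $\tilde V_t=\lambda_0v$ for all $t$ beyond the last block of $\Pi(\xi)$. For its blocks $[b,b+m)$, from last to first, set*

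$$\tilde V_b=\begin{cases}T_{\rho_b}\tilde V_{b+1}&\text{for a unit block,}\\ J_{m,\rho_{b+2m}}\tilde V_{b+m}&\text{for a regular block,}\\ \tilde V_{b+m}&\text{for a gap,}\end{cases}$$

*and let $\tilde V_t=\tilde V_b$ throughout the block.*

**Step 2.** *Use one rule on each block $[b,b+m)$ of $\Pi(\theta)$. On a unit block take a maximizer in $T_{\rho_b}\tilde V_{b+1}$. On any other block take a maximizer in (5) with $\rho=\rho_{b+5m}$ and $W=\tilde V_{b+4m}$. After the last block use $f_A$.*

**Proof.** In Step 1 the initial error is $O(\xi)$, by Lemmas 1 and 3. Apart from rounding, a unit block does not increase the error. A gap adds at most its decrease in $w$. A regular block adds at most $3\delta(b-3m,m)$, by Lemma 2. Rounding adds $O(\xi)$ in all. So by Lemmas 3 and 6 the error is $O(\xi)$ at every block endpoint. Inside a block, $V$ varies by no more than $w$ does. Hence

$$\|\tilde V_t-V_t\|=O(\xi)\quad\text{for all }t.\tag{17}$$

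In Step 2 a unit block therefore has regret $O(\xi)$. By Lemma 2, any other block has regret $O(\xi+\delta(b,m))$. By (6) and Lemmas 3 and 6, the left side of (3) is $O(\xi dN/\theta+\theta)=O(\theta)$. This is at most ε for small $c$.

Lemma 6 gives the stated numbers of switches and of discounted problems. Every time index used is $O(1/(\xi\min_\nu(1-\alpha_\nu)))$ and so has polynomially many digits. Repeated squaring with rounding evaluates the powers $\alpha_\nu^t$ to the required precision in polynomial time. Every linear program thus has polynomial size. ∎

**Corollary.** *For fixed $N$, rational data and $0<\epsilon\le1/2$, there is a randomized algorithm, polynomial in the input length and $1/\epsilon$, that returns a policy obeying the switching bound of Theorem 1(i). The policy is ε-optimal with probability at least $2/3$.*

**Proof.** Run Step 1 with a parameter ξ to be chosen, so that (17) holds. Then follow the proof of Theorem 1 with accuracy a small multiple of ε. Treat time 0, the gaps and the periods of scales with $2^j\le K$ as in Step 2. This adds $O(\xi)$ to the regret for each rule chosen.

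In Lemma 5, form $c_k$ from $\tilde V$, evaluating its reward term to within $\xi/m$. This takes polynomial time, because $\tilde V$ is a step function and the reward sums are geometric. The error in $c_k(i,a)$ has the form $W(i)-P_aW(i)+O(\xi/m)$, where

$$W=\frac1R\sum_{0\le u<5R}(\tilde V-V)_{b+km+u}=O(\xi).$$

By telescoping, the expected cost of a geometric stage changes by $O(\xi)$ under any rules. So the computed $q_k$ are within $O(K\xi)$ of the true ones. With the true costs and values, the computed rules satisfy $\mathbb E_k^0Z_k=O(K\xi)$. This adds $O(K\xi)$ to (15) and $O(K^2\xi)$ to (16). An inverse polynomial ξ makes all these additions negligible.

Draw each $b_j$ uniformly from $[2^j,2^{j+1})$, and redraw each clock until $\mathcal G$ occurs. Both choices in Lemma 5 were made by averaging, so its bound now holds in expectation. We may thus make the expected left side of (3) at most $\epsilon/10$. By Markov's inequality, (3) then fails with probability at most $1/10$. Sample the durations by inversion with polynomial precision, and allow polynomially many redraws, returning $f_A$ if they run out. This adds less than $1/10$ to the failure probability. ∎

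**Remark 2.** Theorem 1 determines the power of ε for every fixed $N\ge6$ and fixed $d$. It does not determine the logarithmic factor, and we have not optimized constants. We do not know whether a bound of the form $\mathrm{poly}(N)\,\epsilon^{-1/2}$ holds for $\Gamma(\alpha,\lambda)$.

## REFERENCES

BAHMANI, S., S. PAUL, S. SCHEWE, S. TASDIGHI KALAT AND A. TRIVEDI. 2026. Social Welfare Under Heterogeneous Time Preferences. arXiv:2605.12251.

BRODY, J., AND E. VERBIN. 2010. The Coin Problem and Pseudorandomness for Branching Programs. *Proc. 51st IEEE Symposium on Foundations of Computer Science.*

CARR, P. 1998. Randomization and the American Put. *Rev. Financial Studies* **11,** 597–626.

CHATTERJEE, K., V. FOREJT AND D. WOJTCZAK. 2013. Multi-objective Discounted Reward Verification in Graphs and MDPs. *Lecture Notes in Computer Science* **8312,** 228–242.

COHEN, G., A. GANOR AND R. RAZ. 2014. Two Sides of the Coin Problem. ECCC Report TR14-023.

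CRANDALL, M. G., AND T. M. LIGGETT. 1971. Generation of Semi-Groups of Nonlinear Transformations on General Banach Spaces. *Amer. J. Math.* **93,** 265–298.

DERMAN, C., AND R. STRAUCH. 1966. A Note on Memoryless Rules for Controlling Sequential Control Processes. *Ann. Math. Stat.* **37,** 276–278.

FEINBERG, E. A., AND A. SHWARTZ. 1994. Markov Decision Models With Weighted Discounted Criteria. *Math. Opns. Res.* **19,** 152–168.

FEINBERG, E. A., AND A. SHWARTZ. 2002. Mixed Criteria. Chapter 7 in *Handbook of Markov Decision Processes.* Kluwer, Boston.

KRASS, D., J. A. FILAR AND S. S. SINHA. 1992. A Weighted Markov Decision Process. *Opns. Res.* **40,** 1180–1187.

KRYLOV, N. V. 2000. On the Rate of Convergence of Finite-Difference Approximations for Bellman's Equations With Variable Coefficients. *Probab. Theory Related Fields* **117,** 1–16.

PUTERMAN, M. L. 1994. *Markov Decision Processes.* John Wiley, New York.

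STEINBERGER, J. 2013. The Distinguishability of Product Distributions by Read-Once Branching Programs. *Proc. 28th IEEE Conference on Computational Complexity.*
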